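# Sharp Oracle Bounds for Lavrentiev Regularization of Nonlinear Monotone Equations: Adaptive Choice and Finite Dimensional Realization

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how close a method working from noisy data can come to Lavrentiev regularization with the best parameter. Let $F$ be continuous and monotone on a whole real Hilbert space, and let the solution lie within $\rho$ of the initial guess. Let $R$ be the infimum over $\alpha$ of the bias plus $\delta/\alpha$, where $\delta$ is the noise level. For linear $F$ an error $O(R)$ is known to be attainable. We construct a compact cubic operator for which no method attains it for all solutions. The least error that can be guaranteed has the exact order $\sqrt{\rho R}$ for general $F$, $\min\{\sqrt{\rho R},\,R+LR^3/\delta\}$ for operators with $L$-Lipschitz derivative, and $\rho^{m/(2m+1)}R^{(m+1)/(2m+1)}$ for polynomials of degree at most $m$, with $m\ge3$ odd. One finite dimensional realization of the balancing principle, whose only parameters are $\delta$ and $\rho$, attains all three bounds. If $R=O(\delta^{1/2})$, its error is $O(\delta^{1/3})$, and in general no method has a larger exponent. The realization uses norms of unprojected residuals in place of a bound for the discretization error. We also prove that no method which sees only projected equations converges for all compact positive linear operators.

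**Index Terms**—Lavrentiev regularization, monotone operator, oracle inequality, quasi-optimality, balancing principle, projection method.

## I. INTRODUCTION

This paper concerns the choice of the regularization parameter for the ill-posed equation

$$F(x)=f. \tag{1}$$

Throughout, $X$ is a separable real Hilbert space and $F:X\to X$ is continuous and monotone, that is, $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y\in X$. We fix a solution $\hat x$, an initial guess $x_0$, data $f^\delta$ and known numbers $\rho,\delta>0$ with

$$\|x_0-\hat x\|\le\rho,\qquad \|f-f^\delta\|\le\delta .$$

By the Browder–Minty theorem (see [14]), the Lavrentiev equation

$$G_\alpha(x):=F(x)+\alpha(x-x_0)-f^\delta=0 \tag{2}$$

has exactly one solution $x_\alpha^\delta$ for each $\alpha>0$. We write $x_\alpha$ for the solution with exact data, and $b(\alpha):=\|x_\alpha-\hat x\|$ for the bias. Since $\|x_\alpha^\delta-\hat x\|\le b(\alpha)+\delta/\alpha$, the accuracy available to someone who knows the best parameter is measured by

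$$R=R(\hat x,\delta):=\inf_{\alpha>0}\Big(b(\alpha)+\frac\delta\alpha\Big). \tag{3}$$

In [1], George and Pareth solve a projected form of (2) by a two step Newton iteration and select $\alpha$ by the balancing principle of Pereverzev and Schock [2]. Their error estimate requires a range invariance condition on $F'$, a small $\rho$ and a source condition. Their rule also needs a bound $\varepsilon_h$ for $\|F'(x)(I-P_h)\|$, where $P_h$ is the projection. Earlier, Tautenhahn [4] had given an order optimal a posteriori rule under range invariance. In [5], Hofmann, Kaltenbacher and Resmerita analyze the balancing principle under variational source conditions. These results compare the error with an increasing majorant of the bias.

The stronger aim is to compete with (3) itself. A rule is called quasi-optimal if it satisfies the oracle inequality "error $\le CR$". For linear monotone operators such a rule was given by Plato and Hämarik [6]; see Plato [7] for the further theory. Under range invariance and a smallness condition, Boţ and Hofmann [8] compare the bias with that of the linearized equation, and this transfers the linear situation. For a recent heuristic rule in the iterated nonlinear method, the lack of an oracle inequality is noted in [9]. We are not aware of an oracle bound, or of an obstruction to one, for general monotone operators.

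We settle this question in the following sense. A *method* is any map that assigns an element of $X$ to $(F,x_0,\rho,\delta,f^\delta)$. It need not be computable or return a solution of (2). Let $\dim X\ge2$, $0<r\le\rho$ and

$$\kappa_m:=\frac{m+1}{2m+1}.$$

Theorems 2 and 4 show that, over the problems of a given class with $R\le r$, the least worst case error of a method has the order $\Omega(r)$ listed below.

| | Class of monotone operators | $\Omega(r)$ |
|---|---|---|
| (a) | continuous | $\sqrt{\rho r}$ |
| (b) | $F'$ has the concave modulus of continuity $\omega$ | $\min\{\sqrt{\rho r},\ r+r^2\omega(r)/\delta\}$ |
| (c) | polynomial of degree $\le m$, with $m\ge3$ odd | $\rho^{1-\kappa_m}r^{\kappa_m}$ |
| (d) | range invariant with constant $k_0$, where $k_0r<2/5$ | $r$ |

The constants are absolute, except that the upper constant in (c) depends on $m$. The balancing principle attains every row without being told the class. The loss against $R$ persists for one fixed operator as $\delta\to0$, even if constants may depend on the solution (Theorem 5). In particular, the best parameter can give the rate $\delta^{1/2}$ while no method guarantees an exponent above $1/3$.

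The loss arises because the bias of a nonlinear problem can grow again when $\alpha$ decreases. Oscillating regularization paths are known in convex optimization [10]. Here we bound the possible growth and show how much of it can be hidden in the noise.

Section II describes the projection method and estimates the growth of the bias. Section III derives the error bounds. Section IV states the algorithm and shows that projected information alone is insufficient. Section V contains the examples that prove sharpness, and Section VI concludes.

## II. THE METHOD AND ITS CONVERGENCE

We begin with some standard facts (cf. [4], [5]).

**Lemma 1:** The following statements hold, also for exact data.

(a) $\alpha\|x-y\|\le\|G_\alpha(x)-G_\alpha(y)\|$ for all $x,y$. In particular, $\|x-x_\alpha^\delta\|\le\|G_\alpha(x)\|/\alpha$ and $\|x_\alpha-x_\alpha^\delta\|\le\delta/\alpha$.

(b) $b(\alpha)^2+\|x_\alpha-x_0\|^2\le\|\hat x-x_0\|^2$. Hence $b(\alpha)\le\rho$ and $R\le\rho$.

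(c) The map $\alpha\mapsto x_\alpha$ is continuous and tends to $x_0$ as $\alpha\to\infty$. The function $\alpha\mapsto\|x_\alpha-x_0\|$ is nonincreasing.

**Proof.** Part (a) follows from $\langle G_\alpha(x)-G_\alpha(y),x-y\rangle\ge\alpha\|x-y\|^2$. Part (b) follows from

$$\alpha\langle x_0-x_\alpha,x_\alpha-\hat x\rangle=\langle F(x_\alpha)-F(\hat x),x_\alpha-\hat x\rangle\ge0 .$$

By (a) and (b), $\|x_\alpha-x_\beta\|\le\rho|\alpha-\beta|/\alpha$ and $\|x_\alpha-x_0\|\le\|F(x_0)-f\|/\alpha$. Finally, put $p=\|x_\alpha-x_0\|$ and $q=\|x_\beta-x_0\|$. Monotonicity at $x_\alpha,x_\beta$ gives $\alpha p^2+\beta q^2\le(\alpha+\beta)pq$, that is, $(\alpha p-\beta q)(p-q)\le0$. For $\beta<\alpha$ this forces $p\le q$. ∎

### A. Projection Method

Let $X_1\subset X_2\subset\cdots$ be finite dimensional subspaces with dense union, and let $P_n$ be the orthogonal projection onto $X_n$. The projected equation

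$$P_nG_\alpha(x)=0,\qquad x\in X_n, \tag{4}$$

has a unique solution. We accept an approximate solution $z$ of (4) when its *unprojected* residual satisfies

$$\|G_\alpha(z)\|\le\delta . \tag{5}$$

By Lemma 1(a), an accepted element obeys

$$\|z-\hat x\|\le b(\alpha)+2\delta/\alpha . \tag{6}$$

**Lemma 2:** Let $y_n\in X_n$ and $P_nG_\alpha(y_n)\to0$. Then $y_n\to x_\alpha^\delta$, and $y_n$ satisfies (5) for all large $n$.

**Proof.** Apply Lemma 1(a) to $P_nG_\alpha$ on $X_n$. This gives

$$\alpha\|P_nx_\alpha^\delta-y_n\|\le\|G_\alpha(P_nx_\alpha^\delta)\|+\|P_nG_\alpha(y_n)\|\to0 .$$

Hence $y_n\to x_\alpha^\delta$, and $G_\alpha(y_n)\to0$ by continuity. ∎

### B. Growth of the Bias

Each of the following assumptions is in force only where it is named.

**Assumption 1:** $F$ is Fréchet differentiable and $\|F'(x)-F'(y)\|\le\omega(\|x-y\|)$ for all $x,y$. Here $\omega:[0,\infty)\to[0,\infty)$ is continuous, concave and nondecreasing, with $\omega(0)=0$.

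**Assumption 2:** $F$ is a polynomial of degree at most $m$, that is, $F(x)=\sum_{j=0}^mF_j(x,\dots,x)$ with bounded $j$-linear maps $F_j$.

**Assumption 3:** (cf. [1], [4]) $F$ is Fréchet differentiable, and for all $x,u,v$ there is $\Phi\in X$ with

$$[F'(x)-F'(u)]v=F'(u)\Phi,\qquad \|\Phi\|\le k_0\|v\|\,\|x-u\| .$$

For polynomials we need a nonlinear substitute for the Cauchy–Schwarz inequality.

**Lemma 3:** Let Assumption 2 hold and $F(0)=0$. There is $K\ge1$, depending only on $m$, such that for all $u,v\in X$ and $T\ge1$,

$$|\langle F(u),v\rangle+\langle F(v),u\rangle|\le K\big(T^{-1}\langle F(u),u\rangle+T^m\langle F(v),v\rangle\big). \tag{7}$$

**Proof.** Let $\mathcal C$ be the closed cone of monotone polynomial maps $p=(p_1,p_2):\mathbb R^2\to\mathbb R^2$ of degree at most $m$ with $p(0,0)=0$ and $p_2(1,0)=0$. Put

$$\Lambda(p):=p_1(1,0)+p_2(0,1).$$

Both terms are nonnegative on $\mathcal C$. We claim that $\Lambda(p)=0$ implies $p=0$.

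Indeed, in that case $p$ vanishes at $(0,0)$ and $(1,0)$. The zero set of a continuous monotone map on $\mathbb R^2$ is convex, so the polynomial $p$ vanishes on the whole first axis. Thus $\langle p(y),y-(s,0)\rangle\ge0$ for all $y\in\mathbb R^2$ and all real $s$, which forces $p_1\equiv0$. Monotonicity now reads $(p_2(s,t)-p_2(s',t'))(t-t')\ge0$. By continuity, $p_2$ is a nondecreasing function of $t$ alone. It vanishes at $0$ and $1$, hence on $[0,1]$, hence everywhere.

Let $|p|$ be the sum of the absolute values of the coefficients of $p$. The set $\{p\in\mathcal C:|p|=1\}$ is compact, so the claim gives $|p|\le K_1\Lambda(p)$ on $\mathcal C$, with $K_1$ depending only on $m$.

Now let $\sigma=T\langle F(u),v\rangle$ and

$$p(s,t):=\big(\langle F(su+tTv),u\rangle+\sigma t,\ \ \langle F(su+tTv),Tv\rangle-\sigma s\big).$$

This is a monotone map plus a skew linear map, and it belongs to $\mathcal C$. Since $p$ has no constant term,

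$$|\langle F(v),u\rangle+\langle F(u),v\rangle|=|p_1(0,1/T)|\le\frac{|p|}{T}\le K_1\Big(\frac{\langle F(u),u\rangle}{T}+\langle F(Tv),v\rangle\Big).$$

The polynomial $g(\tau)=\langle F(\tau v),v\rangle$ has degree at most $m$ and satisfies $0\le g\le g(1)$ on $[0,1]$. Equivalence of norms on such polynomials gives $g(T)\le K_2T^mg(1)$, with $K_2$ depending only on $m$. This proves (7). ∎

We can now bound the bias at all parameters below a given one.

**THEOREM 1:** Let $0<\beta\le\alpha$ and $e:=b(\alpha)$.

(a) In general, $b(\beta)\le\sqrt{2\rho e}$.

(b) Under Assumption 1, $b(\beta)\le e+e\,\omega(e)/\alpha$.

(c) Under Assumption 2, $b(\beta)\le2e+C_m\sqrt{\rho e}\,(\beta/\alpha)^{1/(2m)}$, where $C_m$ depends only on $m$.

(d) Under Assumption 3, if $k_0e<2/5$, then $b(\beta)\le2e$.

**Proof.** After translations we may take $\hat x=0$ and $f=0$. Put $u=x_\alpha$, $v=x_\beta$ and $\theta=\beta/\alpha$, so that

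$$F(u)=\alpha(x_0-u),\qquad F(v)=\beta(x_0-v),\qquad\|u\|=e. \tag{8}$$

If $e=0$, then $x_0=0$ and $b\equiv0$. So let $e>0$.

(a) By Lemma 1(b) and (c),

$$\|v\|^2\le\|x_0\|^2-\|v-x_0\|^2\le\|x_0\|^2-\|u-x_0\|^2\le2\langle x_0,u\rangle\le2\rho e .$$

(b) We compare $v$ with $\theta u$. A comparison element proportional to the parameter is familiar from the source condition $x_0-\hat x\in\operatorname{ran}F'(\hat x)$ (cf. [4]); here $u/\alpha$ plays the part of the source element. The vector

$$d:=F(\theta u)-\theta F(u)=\theta\int_0^1[F'(\theta\tau u)-F'(\tau u)]u\,d\tau$$

has norm at most $\theta e\,\omega(e)$. By (8),

$$F(\theta u)+\beta(\theta u-x_0)=d-\beta(1-\theta)u .$$

Lemma 1(a) yields $\|v-\theta u\|\le e\,\omega(e)/\alpha+(1-\theta)e$, and (b) follows.

(c) Let $S=\langle x_0,v\rangle$. By (8) and monotonicity, $S\ge\|v\|^2$. By (8) and Lemma 1(b),

$$\langle F(u),v\rangle\ge\alpha(S-e\|v\|),\qquad|\langle F(v),u\rangle|\le\beta\rho e,$$

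$$\langle F(u),u\rangle\le\alpha\rho e,\qquad\langle F(v),v\rangle\le\beta S .$$

Inserting these in (7) and dividing by $\alpha$, we obtain

$$S\le e\|v\|+\theta\rho e+K\rho e/T+KT^m\theta S\qquad(T\ge1).$$

If $2K\theta\le1$, take $T=(2K\theta)^{-1/m}$. The last term is then $S/2$, and so

$$\|v\|^2\le S\le2e\|v\|+2\big(1+K(2K)^{1/m}\big)\rho e\,\theta^{1/m}.$$

This implies (c). If $2K\theta>1$, then (c) follows from (a).

(d) Let $A=F'(0)$ and $b_A(\gamma)=\|\gamma(A+\gamma I)^{-1}x_0\|$. This is the bias for the linear monotone operator $A$, so it is nondecreasing by (b) with $\omega=0$. For every $\gamma>0$,

$$(A+\gamma I)x_\gamma=\gamma x_0-\int_0^1[F'(\tau x_\gamma)-A]x_\gamma\,d\tau .$$

Since $\|(A+\gamma I)^{-1}A\|\le1$, Assumption 3 gives the known estimate (cf. [4], [8])

$$|b(\gamma)-b_A(\gamma)|\le k_0b(\gamma)^2/2 .$$

Suppose that $b(\beta)>2e$. By continuity, $b(\gamma)=2e$ for some $\gamma\in(\beta,\alpha)$. Then

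$$2e-2k_0e^2\le b_A(\gamma)\le b_A(\alpha)\le e+k_0e^2/2,$$

so $k_0e\ge2/5$, contrary to the hypothesis. ∎

## III. ERROR BOUNDS WITHOUT SOURCE CONDITIONS

### A. The best choice of the parameter

For compact operators, meaning those that map bounded sets to relatively compact sets, (3) is the true accuracy of the best parameter. This remains so when the parameter may depend on both $\hat x$ and the noise. For linear ill-posed problems the statement is due to Plato [7].

**Proposition 1:** Let $\dim X=\infty$ and let $F$ be compact. Then

$$\frac R{\sqrt2}\le Q:=\sup_{\|f^\delta-f\|\le\delta}\ \inf_{\alpha>0}\|x_\alpha^\delta-\hat x\|\le R .$$

**Proof.** The upper bound follows from Lemma 1(a).

For the lower bound, note first that $y_n\rightharpoonup y$ implies $F(y_n)\to F(y)$. Indeed, any norm cluster point $g$ of $(F(y_n))$ satisfies $\langle g-F(z),y-z\rangle\ge0$ for all $z$. Taking $z=y\pm\tau w$ and $\tau\downarrow0$ gives $g=F(y)$.

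Let $(w_n)$ be orthonormal. Choose $\alpha_n$ so that the solution $y_n$ of

$$F(y_n)+\alpha_n(y_n-x_0)=f+\delta w_n$$

satisfies $\|y_n-\hat x\|\le Q+1/n$. No subsequence of $(\alpha_n)$ tends to zero, since otherwise $(w_n)$ would have a convergent subsequence. We may therefore assume that $\alpha_n$ has a limit in $(0,\infty]$.

Then $x_{\alpha_n}$ converges in norm, and $z_n:=x_{\alpha_n}+\delta w_n/\alpha_n$ converges weakly to the same point. The residual of $z_n$ in the equation for $y_n$ is $F(z_n)-F(x_{\alpha_n})$, which tends to zero. So $y_n-z_n\to0$, and

$$\|y_n-\hat x\|^2=b(\alpha_n)^2+\delta^2/\alpha_n^2+o(1)\ge R^2/2+o(1). \qquad∎$$

### B. An adaptive choice of the parameter

Let $\alpha_i:=2^i\delta/\rho$ for $i\ge0$, and let $z_i$ satisfy (5) with $\alpha=\alpha_i$. We define the approximation $x^\delta$ as follows. If $\|F(x_0)-f^\delta\|\le7\delta$, then $x^\delta:=x_0$. Otherwise $x^\delta:=z_k$, where $k+1$ is the first index $i$ for which

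$$\|z_i-z_j\|>6\delta/\alpha_j\quad\text{for some }j<i. \tag{9}$$

The next lemma is the usual balancing argument (cf. [2], [3]) in the form we need.

**Lemma 4:** The element $x^\delta$ is well defined. If $\eta>0$ and

$$b(\beta)\le\eta\quad\text{for all }0<\beta\le\delta/\eta, \tag{10}$$

then $\|x^\delta-\hat x\|\le18\eta$.

**Proof.** By Lemma 1(a), $z_i\to x_0$. If (9) never occurs, then $\alpha_j\|z_j-x_0\|\le6\delta$, and hence $\|F(z_j)-f^\delta\|\le7\delta$, for every $j$. In the limit, $\|F(x_0)-f^\delta\|\le7\delta$. So $x^\delta$ is always defined.

As $b\le\rho$, condition (10) holds for $\eta=\rho$, and we may assume $\eta\le\rho$. If $\|F(x_0)-f^\delta\|\le7\delta$, then Lemma 1(a) with $\alpha=\delta/\eta$ gives

$$\|x_0-\hat x\|\le8\delta/\alpha+b(\alpha)\le9\eta .$$

Otherwise let $l$ be the largest index with $\alpha_l\le\delta/\eta$. By (6) and (10), $\|z_j-\hat x\|\le3\delta/\alpha_j$ for $j\le l$. Thus (9) does not occur for $i\le l$, and $k\ge l$. Consequently

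$$\|z_k-\hat x\|\le\|z_k-z_l\|+\|z_l-\hat x\|\le9\delta/\alpha_l\le18\eta. \qquad∎$$

**THEOREM 2:** The approximation $x^\delta$ has the following properties.

(a) For every continuous monotone $F$, $\ \|x^\delta-\hat x\|\le26\sqrt{\rho R}$.

(b) Under Assumption 1, $\ \|x^\delta-\hat x\|\le26\min\{\sqrt{\rho R},\ R+R^2\omega(R)/\delta\}$.

(c) Under Assumption 2, $\ \|x^\delta-\hat x\|\le18(3+C_m)\,\rho^{1-\kappa_m}R^{\kappa_m}$.

(d) Under Assumption 3, if $k_0R<2/5$, then $\|x^\delta-\hat x\|\le36R$.

**Proof.** Let $r>R$, and choose $\alpha$ with $b(\alpha)+\delta/\alpha\le r$. If $\eta\ge r$ and $\beta\le\delta/\eta$, then $\beta/\alpha\le r/\eta\le1$. By Theorem 1, condition (10) therefore holds with

- $\eta=\max\{r,\sqrt{2\rho r}\}$ in all cases;
- $\eta=r+r^2\omega(r)/\delta$ under Assumption 1;
- $\eta=2r$ under Assumption 3, provided $k_0r<2/5$.

Under Assumption 2, put $\eta_0=\rho^{1-\kappa_m}r^{\kappa_m}$ and $\eta=2r+(1+C_m)\eta_0$. Since $\eta_0^{2m+1}=\rho^mr^{m+1}$, Theorem 1(c) gives, for $\beta\le\delta/\eta$,

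$$b(\beta)\le2r+C_m\sqrt{\rho r}\,(r/\eta_0)^{1/(2m)}=2r+C_m\eta_0\le\eta .$$

In each case, apply Lemma 4, let $r\downarrow R$ and use $R\le\rho$. ∎

If $\hat x$ is the solution of (1) nearest to $x_0$, then $b(\alpha)\to0$ as $\alpha\to0$ (see [5]). Part (a) then shows that $x^\delta\to\hat x$ as $\delta\to0$.

**Corollary 1:** Suppose that $R(\hat x,\delta)=O(\delta^{1/2})$ as $\delta\to0$. Then $\|x^\delta-\hat x\|=O(\delta^{1/3})$. If in addition $F'$ is Lipschitz continuous, then $\|x^\delta-\hat x\|=O(\delta^{1/2})$.

**Proof.** Use the hypothesis at the noise level $\delta^{4/3}$. For a constant $M$ and all small $\delta$, it gives an $\alpha$ with

$$b(\alpha)\le M\delta^{2/3},\qquad\alpha\ge\delta^{2/3}/M .$$

By Theorem 1(a), (10) holds with $\eta=\max\{M,\sqrt{2\rho M}\}\,\delta^{1/3}$. The second claim is Theorem 2(b) with $\omega(t)=Lt$. ∎

## IV. IMPLEMENTATION OF THE ADAPTIVE CHOICE

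### A. Algorithm

1. If $\|F(x_0)-f^\delta\|\le7\delta$, return $x_0$. Otherwise start with $i=0$.
2. Put $\alpha_i=2^i\delta/\rho$. For $n=1,2,\dots$, compute $y_n\in X_n$ with $\|P_nG_{\alpha_i}(y_n)\|\le\delta/n$.
3. Let $z_i$ be the first $y_n$ that satisfies (5).
4. If (9) holds, return $z_{i-1}$.
5. Otherwise increase $i$ by one and go back to step 2.

By Lemmas 2 and 4, only finitely many finite dimensional problems are solved. Any solver that reaches the tolerance may be used in step 2, for example the Newton iteration of [1] where its convergence conditions hold.

### B. Projected information is not enough

The algorithm needs neither compactness nor the number $\varepsilon_h$, but the test (5) looks outside $X_n$. We show that some information of this kind is indispensable.

Call a method a *section method* if, for each input, there is an $n$ such that the output is the same for all inputs with the same $x_0,\rho,\delta$, $P_nFP_n$ and $P_nf^\delta$. This includes every algorithm that inspects finer and finer projected problems until it decides to stop.

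The following theorem is a counterpart, for the discretization error, of Bakushinskii's theorem on unknown noise levels [11]. Divergence of one particular projection method goes back to Seidman [15]. The diagonal argument is of the type used for the solvability complexity index [12].

**THEOREM 3:** Let $\dim X=\infty$, $x_0=0$ and $\rho=2$. For every section method there are a compact, injective, self-adjoint, positive linear operator $A$ with $\|A\|\le1$ and an element $\hat x\in\operatorname{ran}A$ with $\|\hat x\|\le2$ such that the outputs for the data $f^\delta=A\hat x$ do not converge to $\hat x$ as $\delta\to0$.

**Proof.** Suppose that the method converges for all such pairs. Choose an orthonormal basis $(w_j)$ such that each $X_n$ is spanned by an initial segment. Start with $A_0w_j=4^{-j}w_j$ and $v_0=0$.

At stage $k\ge1$, put $\mu=4^{-k}$. Choose $j$ larger than all basis indices and all dimensions $\dim X_{n_i}$ used at earlier stages. Take $j$ so large that $a:=4^{-j}$ satisfies $2\sqrt a\,\mu^{-3/2}\le8^{-k}$.

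The element $y=A_{k-1}v_{k-1}+w_j$ lies in $\operatorname{ran}A_{k-1}$, and the construction will ensure $1\le\|y\|\le2$. Hence, for some $\delta_k\le1/k$, the output $o_k$ for the operator $A_{k-1}$ and the data $A_{k-1}y$ has $\|o_k\|\ge3/4$. Let $n_k$ be a level that determines this output, and choose $l>\max\{j,\dim X_{n_k}\}$.

Define $A_k$ by replacing the diagonal block of $A_{k-1}$ on $\operatorname{span}\{w_j,w_l\}$ with the positive definite matrix

$$\begin{pmatrix}a&c\\c&\mu\end{pmatrix},\qquad c=\tfrac12\sqrt{a\mu},$$

and put

$$v_k=v_{k-1}+\frac{a}{c(a+\mu)}\,w_l .$$

Then $\|A_k\|\le1$, $\|v_k-v_{k-1}\|\le8^{-k}$ and $P_{n_k}A_kP_{n_k}=P_{n_k}A_{k-1}P_{n_k}$. The $w_j$-component of $A_k^2w_l$ is $c(a+\mu)$, so $A_k^2v_k-A_{k-1}y$ is a multiple of $w_l$. Later stages change nothing at level $n_k$.

The limit $A$ of the $A_k$ is a direct sum of positive definite blocks whose norms tend to zero, so it is compact and injective. Let $v=\lim v_k$ and $\hat x=Av$. Then $\|\hat x\|\le1/7$. But for every $k$ the output for $A$, $A\hat x$ and $\delta_k$ is $o_k$, whose norm is at least $3/4$. This contradicts the assumed convergence. ∎

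## V. EXAMPLES: SHARPNESS OF THE BOUNDS

### A. Lower bounds for a given noise level

**THEOREM 4:** Let $\dim X\ge2$, $\delta>0$ and $0<r\le\rho$. Take any of the classes (a)–(d) of Section I, with its function $\Omega$. There are an injective compact operator $F$ in the class, an initial guess $x_0$ and points $\hat x_1,\hat x_2$ such that

$$\|\hat x_i-x_0\|\le\rho,\qquad\|F(\hat x_i)\|\le\delta,\qquad R(\hat x_i,\delta)\le r\qquad(i=1,2), \tag{11}$$

and $\|\hat x_1-\hat x_2\|\ge2c\,\Omega(r)$, where $c>0$ is an absolute constant. Consequently, for the data $f^\delta=0$, every method has an error of at least $c\,\Omega(r)$ for one of the two solutions.

It suffices to work in $\mathbb R^2$, with coordinates $(s,t)$. On the orthogonal complement one adds a compact injective positive linear operator and takes zero components for $x_0$ and $\hat x_i$. This changes neither the class nor the bias. The proof uses three examples.

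**EXAMPLE 1:** Let $F=(\delta/r)I$, $x_0=0$ and $\hat x_{1,2}=(\pm r,0)$. By Lemma 1(b), (11) holds, and the distance of the two points is $2r$. This operator belongs to all four classes.

**EXAMPLE 2:** Let $\ell=\rho/2$, $e=r/12$ and $x_0=(\ell,0)$, and let $D$ satisfy $e\le D\le\sqrt{\rho e/6}$. Put

$$\beta_1=\frac\delta e,\qquad\lambda=\frac{\beta_1(\ell-e)}e,\qquad\beta_2=\frac{3\lambda e}{\ell-3e}.$$

Since $\ell-3e\ge\rho/4$, we have $3\beta_1\le\beta_2\le6\beta_1$ and $\lambda e\ge\beta_2\rho/12$.

Let $\psi(z)$ be $0$ for $z\le0$, $z^2$ for $0\le z\le1$, and $2z-1$ for $z\ge1$. Define

$$F(s,t)=\Big(\lambda s,\ \ \beta_2D\,\psi\Big(\frac se+\frac tD-1\Big)+\frac{\delta t}D\Big).$$

Its derivative is

$$F'=\begin{pmatrix}\lambda&0\\ \beta_2D\psi'/e&\ \beta_2\psi'+\delta/D\end{pmatrix}.$$

We have $0\le\psi'\le2$ and $\beta_2D^2\le2\lambda e^2$, so $(\beta_2D\psi'/e)^2\le4\lambda\beta_2\psi'$. The symmetric part of $F'$ is therefore positive definite, and $F$ is strictly monotone.

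Take $\hat x_1=(0,0)$ and $\hat x_2=(0,-D)$. Both lie within $\rho$ of $x_0$, and their exact data are $(0,0)$ and $(0,-\delta)$. Substitution in (2) shows that

$$x_{\beta_1}=(e,0)\ \text{ for }\hat x_1,\qquad x_{\beta_2}=(3e,-D)\ \text{ for }\hat x_2 .$$

Hence $R(\hat x_i,\delta)\le4e$, and (11) holds. The distance of the two points is $D$.

Finally, $|\psi'(z)-\psi'(z')|\le2\min\{1,|z-z'|\}$, and the gradient of $s/e+t/D$ has norm at most $\sqrt2/e$. Thus

$$\|F'(x)-F'(y)\|\le\frac{24\,\delta D}{e^2}\min\Big\{1,\frac{\|x-y\|}e\Big\}.$$

As $\omega$ is concave and nondecreasing, $\omega(\tau)\ge\omega(e)\min\{1,\tau/e\}$. So Assumption 1 holds whenever

$$D\le\frac{e^2\omega(e)}{24\,\delta}. \tag{12}$$

**EXAMPLE 3:** Let $m\ge3$ be odd, $0<e\le\ell/8$ and $x_0=(\ell,0)$. Put

$$\theta=(e/\ell)^{\kappa_m},\qquad\lambda=4\delta\ell/e^2,\qquad z=s+\theta t .$$

Note that $\theta^2\ell\le e$. Define

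$$F(s,t)=\lambda\big(s+e^{1-m}z^m,\ \ \theta e^{1-m}z^m\big). \tag{13}$$

This is the gradient of the strictly convex polynomial $\lambda\big(s^2/2+e^{1-m}z^{m+1}/(m+1)\big)$.

Fix $q\in\{\ell/8,\ell/4\}$ and consider the line $t=-\theta q$, on which $s=z+\theta^2q$. For $e/4\le z\le e$ we have

$$e/4\le s\le5e/4,\qquad\ell/2\le\ell-s-q\le\ell .$$

The function $H(z)=e^{1-m}z^m(\ell-s-q)-sq$ satisfies

$$H(e/4)\le\frac{e\ell}{64}-\frac{e\ell}{32}<0,\qquad H(e)\ge\frac{e\ell}2-\frac{5e\ell}{16}>0 .$$

Take a zero of $H$ in $[e/4,e]$, with corresponding point $(s_q,-\theta q)$, and put

$$\beta_q:=\frac{\lambda s_q}{\ell-s_q-q}\in\Big[\frac\delta e,\frac{10\,\delta}e\Big]. \tag{14}$$

At this point $\lambda e^{1-m}z^m=\beta_qq$. It follows that $(s_q,-\theta q)$ solves (2) with $\alpha=\beta_q$ and $f^\delta=0$.

On the same line, the first component of $F$ changes sign between $s=0$ and $s=\theta^2q$. Let $\hat x_q$ be the point where it vanishes. There $|z|\le\theta^2\ell/4$, and $\theta^{2m+1}=(e/\ell)^{m+1}$ gives

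$$\|F(\hat x_q)\|\le\lambda\theta e^{1-m}(\theta^2\ell/4)^m=4^{1-m}\delta\le\delta/16 . \tag{15}$$

The distance from $\hat x_q$ to $(s_q,-\theta q)$ is at most $5e/4$. By Lemma 1(a), (14) and (15), the solution $\hat x_q$ therefore has

$$b(\beta_q)\le2e,\qquad R(\hat x_q,\delta)\le3e . \tag{16}$$

Also $\|\hat x_q-x_0\|\le2\ell$. The two values of $q$ give solutions at distance at least

$$\theta\ell/8=\tfrac18\,\ell^{1-\kappa_m}e^{\kappa_m}. \tag{17}$$

**Proof of Theorem 4.** For (d), use Example 1. For (a), use Example 2 with $D=\sqrt{\rho e/6}$. For (c), use Example 3 with $\ell=\rho/2$ and $e=r/16$.

For (b), let $e=r/12$, and let $D$ be the minimum of $\sqrt{\rho e/6}$ and the right side of (12). Since $\omega(e)\ge\omega(r)/12$, the number $\Omega(r)$ is at most an absolute multiple of $\max\{r,D\}$. Use Example 2 if $D\ge r$, and Example 1 otherwise. ∎

### B. Lower bounds for a fixed operator

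In Theorem 4 the operator depends on $\delta$. We now remove this dependence. For a given method and operator, let $E(\hat x,\delta)$ be the supremum of the error over all data with $\|f^\delta-F(\hat x)\|\le\delta$.

**THEOREM 5:** Let $\dim X=\infty$ and $\rho=2$.

(a) For each odd $m\ge3$ there are $x_0$ and a compact, strictly monotone polynomial $F$ of degree $m$, which is the gradient of a convex function, with the following property. For every method there is $\hat x$ with $\|\hat x-x_0\|\le\rho$ such that

$$\limsup_{\delta\to0}\frac{E(\hat x,\delta)}{R(\hat x,\delta)^{\kappa}}=\infty\qquad\text{for all }\kappa>\kappa_m .$$

(b) There are $x_0$ and a compact, strictly monotone, Lipschitz continuous $F$ with the following property. For every method there is $\hat x$ with $\|\hat x-x_0\|\le\rho$ such that $R(\hat x,\delta)\le9\sqrt\delta$ for all $\delta>0$, while

$$\limsup_{\delta\to0}\frac{E(\hat x,\delta)}{\delta^{\nu}}=\infty\qquad\text{for all }\nu>\tfrac13 .$$

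**Proof.** (a) Write $X$ as an orthogonal sum of planes. In the $k$-th plane use Example 3, with parameters $\ell_k,e_k,\delta_k$ and the resulting $\lambda_k$, where

$$\ell_1=1/8,\qquad e_k=\ell_k^{\,k+1},\qquad\ell_{k+1}=e_k/4 .$$

Choose the $\delta_k$ successively, so small that:

- $\lambda_ke_k^{1-m}\le2^{-k}$, and $\delta_k\le\delta_{k-1}/2$ if $k>1$;
- each of the $2^{k-1}$ solutions formed in the first $k-1$ planes has bias at most $e_k$ for all $\alpha\le10\,\delta_k/e_k$.

The second requirement can be met because the problem in the first $k-1$ planes is finite dimensional and injective. There $x_\alpha$ is bounded and $F(x_\alpha)\to f$, so $x_\alpha\to\hat x$ as $\alpha\to0$.

Let $F$ be the direct sum of the maps (13), and let $x_0=((\ell_k,0))_k$. By the first requirement, $F$ is a continuous polynomial of degree $m$, and on bounded sets it is the uniform limit of its finite partial sums. Hence it is compact. It is strictly monotone and is the gradient of the sum of the convex potentials.

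Any choice of $q_k\in\{\ell_k/8,\ell_k/4\}$, $k\ge1$, defines a solution $\hat x$ with $\|\hat x-x_0\|\le\sum_k2\ell_k\le1$. Equation (2) splits into the planes. At the parameter (14) of the $k$-th plane, the earlier planes contribute at most $e_k$ to the bias. The $k$-th plane contributes at most $2e_k$ by (16), and the later ones at most $\sum_{j>k}2\ell_j\le e_k$ by Lemma 1(b). Therefore

$$R(\hat x,\delta_k)\le5e_k .$$

Given a method, choose the $q_k$ inductively. Let $f^{\delta_k}$ agree with $F(\hat x)$ in the first $k-1$ planes and vanish in the others. It depends only on $q_1,\dots,q_{k-1}$. By (15), it is within $\delta_k$ of $F(\hat x)$ whatever the later choices are. By (17), one of the two values of $q_k$ makes the error for these data at least

$$\tfrac1{16}\,\ell_k\,e_k^{\kappa_m}=\tfrac1{16}\,e_k^{\kappa_m+1/(k+1)} .$$

Since $e_k\to0$, this proves (a).

(b) We use Schoenberg's device for passing a curve through a Cantor set [13]. Let $h$ be even and $2$-periodic, equal to $0$ on $[0,\frac13]$, equal to $1$ on $[\frac23,1]$, and linear in between. For $\sigma\in\{0,1\}^{\mathbb N}$ put $\phi_\sigma=\sum_{k\ge1}2\sigma_k3^{-k-1}$. Modulo $2$, the number $3^k\phi_\sigma$ lies in $\frac23\sigma_k+[0,\frac13]$. Hence

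$$h\big(3^k(\phi_\sigma-2j)\big)=\sigma_k\qquad(k\ge1,\ j\in\mathbb Z). \tag{18}$$

Let $g_k(s)=s\,h(3^k\log|s|)$ for $s\ne0$, and $g_k(0)=0$. This function has Lipschitz constant at most $4\cdot3^k$. Put $D_k=2^{-k^2}$ and $\tau_k=16\cdot18^kD_k^2$. In orthonormal coordinates $x=(s,t_1,t_2,\dots)$, define

$$F(x)=\Big(s,\ \big(D_kg_k(s)+\tau_kt_k\big)_{k\ge1}\Big),\qquad x_0=(1,0,0,\dots).$$

Since $\sum_k9^kD_k^2<\infty$ and $\tau_k\to0$, the operator $F$ is Lipschitz continuous and compact. Let $\Delta$ denote differences between two points. Young's inequality gives

$$|D_k\,\Delta g_k\,\Delta t_k|\le\tfrac12\tau_k(\Delta t_k)^2+2^{-k-1}(\Delta s)^2 .$$

Thus $\langle\Delta F,\Delta x\rangle\ge\frac12(\Delta s)^2+\frac12\sum_k\tau_k(\Delta t_k)^2$, and $F$ is strictly monotone.

Consider the solutions $\hat x_\sigma=(0,(-\sigma_kD_k)_k)$, which lie within $\rho$ of $x_0$. Let $\alpha=\exp(\phi_\sigma-2j)$ with $j\in\mathbb Z$, and let $y=\hat x_\sigma+(\alpha,0,0,\dots)$. By (18),

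$$F(y)-F(\hat x_\sigma)=\alpha(x_0-\hat x_\sigma).$$

So the residual of $y$ in (2) with exact data is $\alpha(y-\hat x_\sigma)$, of norm $\alpha^2$. Lemma 1(a) gives $b(\alpha)\le2\alpha$. For every $\delta>0$ one of these parameters lies in $[\sqrt\delta/3,\,3\sqrt\delta]$. Hence $R(\hat x_\sigma,\delta)\le9\sqrt\delta$.

Now let

$$\delta_k=\sum_{j\ge k}\tau_jD_j\le32\cdot18^kD_k^3 .$$

Obtain $f^{\delta_k}$ from $F(\hat x_\sigma)=(0,(-\sigma_j\tau_jD_j)_j)$ by setting the components with $j\ge k$ to zero. These data have noise level at most $\delta_k$ and depend only on $\sigma_1,\dots,\sigma_{k-1}$. Given a method, choose $\sigma_k$ inductively so that the $t_k$-component of the output differs from $-\sigma_kD_k$ by at least $D_k/2$. Then $E(\hat x_\sigma,\delta_k)\ge D_k/2$, and $D_k/\delta_k^\nu\to\infty$ for every $\nu>1/3$. ∎

For $m=3$, part (a) gives a compact cubic operator on which no method is quasi-optimal, even with a constant that depends on the solution. On that operator the exponent $4/7$ of Theorem 2(c) cannot be raised.

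## VI. CONCLUSION

For continuous monotone operators defined on a whole Hilbert space, the accuracy $R$ of the best Lavrentiev parameter cannot in general be reached from the data. We have found the exact order of what can be reached for general operators, for operators with a prescribed concave modulus of continuity of the derivative, and for polynomial operators. The balancing principle is order optimal among all methods in each of these classes, and it needs no source condition. Under the range invariance condition of [1] it is quasi-optimal as soon as $k_0R<2/5$. Its finite dimensional realization can use a residual test in place of a bound for the discretization error, whereas projected information alone does not ensure convergence. The results concern accuracy only; we have not estimated the dimensions or the number of iterations that the algorithm uses.
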